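# Linear Distance Metric Learning from All Pairs with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $n$ points in $\mathbb R^d$ gives about $n^2$ pairs that can be labeled Close or Far. These pairs share endpoints, and the law of the noise in their labels is rarely known. We show that for log-concave data neither fact changes the exponents in the optimal rate for learning a Mahalanobis distance. For every $\gamma>0$, a polynomial-time algorithm recovers the metric and its threshold with error $n^\gamma(\sqrt s\,d/n+d^2/n^2)$, where $s$ is the noise level. It is not told the data distribution, the noise distribution, or $s$. Up to the factor $n^\gamma$ and logarithms, no estimator does better even if it knows all three and receives $n^2$ independent pairs. In particular, $d^{1+o(1)}$ points suffice to learn a metric with order $d^2$ parameters.

## 1. Introduction

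Linear distance metric learning looks for a positive semi-definite (p.s.d.) matrix $M$ and a threshold $\tau$ such that $x,y$ are Close when $(x-y)^\top M(x-y)<\tau$ and Far otherwise. Alishahi, Little, and Phillips (2023) proved that convex loss minimization recovers $(M,\tau)$ from noisy labels. They point out three restrictions of their analysis.

- The pairs must be independent. From $n$ points they can use only $n/2$ disjoint pairs, and their rate is $1/\sqrt n$. They ask whether using all pairs could give $1/n$.
- The loss must match the law of the noise.
- The data and the parameters must be bounded.

We remove the three restrictions together when the data are log-concave and both labels are common. The log-concave class contains all Gaussians and the uniform distribution on every convex body.

### 1.1 Formulation

A *rule* is a function $f(x,y)=(x-y)^\top M(x-y)-\tau$ with $M$ symmetric. It is a *metric rule* if $M\succeq0$. Rules form a vector space $\mathcal Q$ of dimension at most $d^2+1$. We give it the norm $\|f\|^2=\mathbb E f(x,y)^2$, where $x,y$ are independent data points. The ground truth $f^*$ has norm $1$, and we measure

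$$\operatorname{err}(f)=\big\|\,f/\|f\|-f^*\big\|.$$

This error does not depend on the units of the data. If $\Sigma$ is the data covariance, it bounds $\|\Sigma^{1/2}(M/\|f\|-M^*)\Sigma^{1/2}\|_F$. Up to factors $n^{o(1)}$, it is also the probability that $f$ and $f^*$ label a new pair differently (Section 2.3).

### 1.2 Core Results

- **Unknown noise.** All pairs of $n$ points give error $n^\gamma(\sqrt s\,d/n+d^2/n^2)$ in polynomial time (Theorem 14). At constant noise, this is the requested $1/n$ rate up to $n^\gamma$. The matrix $M^*$ may have any rank and any condition number.
- **Optimality.** For every log-concave distribution, error $\sqrt s\,d/n+d^2/n^2$ is unavoidable up to logarithms, even with known noise and $n^2$ independent pairs (Theorem 15).
- **Arbitrary noise.** If labels are flipped at average rate $\nu$, with any dependence on the pair, we obtain error $n^\gamma(\nu+d^2/n^2)$ (Theorem 11).

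### 1.3 Dimensionality Reduction in Parameter Space

A rule can be written $a(x)+a(y)-2x^\top My$. The sample tests the last term $n^2$ times, but it tests $a$ only $n$ times. When $n\ll d^2$, a fitted matrix can give those $n$ numbers any values at all.

We therefore use one batch of points to locate the answer near a subspace of dimension proportional to the batch size. A slightly larger batch then finds it inside that subspace. Repeating these two steps reaches the noise level. Isotonic regression takes us just below the noise level. There the unknown noise law becomes a nuisance term in a linear regression, and the same two steps reach the optimal rate.

### 1.4 Outline

Section 2 gives the model and the geometry of pairs near the threshold. Section 3 treats dependent pairs. Section 4 contains the algorithms and the lower bound. Sections 5 and 6 discuss earlier work and limitations. Two geometric proofs are in the appendices.

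## 2. Model and Key Observations

### 2.1 Data, Model, and Noise Assumptions

Fix constants $p>0$ and $\Lambda\ge1$.

**(Data Assumption)** The points $x_1,\dots,x_n$ are i.i.d. from a log-concave density $\mu$ on $\mathbb R^d$.

**(Model Assumption)** $f^*$ is a metric rule with $\|f^*\|=1$ and $p\le P(f^*<0)\le1-p$.

**(Label Assumption)** For $i<j$ we observe $\ell_{ij}=\operatorname{sign}(f^*(x_i,x_j)+s\eta_{ij})$, where $s\in[0,1]$. The $\eta_{ij}$ are i.i.d., independent of the points, and have an even density $\phi$ with

$$\phi\le\Lambda,\qquad \phi(0)\ge1/\Lambda,\qquad |\phi(t)-\phi(0)|\le\Lambda|t|,\qquad P(|\eta|>t)\le\Lambda/t .$$

The Logistic, Normal, Laplace, Hyperbolic secant, Cauchy, and uniform laws all qualify. A larger constant noise level can be absorbed into $\Lambda$.

### 2.2 Conventions and Tools

Fix $\gamma\in(0,1]$ and put

$$K=n^{\gamma/2000},\qquad L=\log^4n .$$

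Constants $c,C$ depend only on $p,\Lambda,\gamma$ and other parameters declared fixed. We take $n$ large in terms of these, and $d\le n$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in everything else. *Negligible* means smaller than every fixed power of $n$. A rule is *balanced* if both signs have probability at least $c$. We ignore integer rounding. Running time counts arithmetic operations, and solving the convex programs to accuracy $n^{-10}$ affects none of our estimates.

We use five known results. In the first four, $X$ is a log-concave random vector.

- **(F1)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave. In particular, $t\mapsto P(\varphi(X)\le t)$ is log-concave for convex $\varphi$.
- **(F2)** (Carbery and Wright, 2001.) A polynomial $q(X)$ of degree at most two satisfies $P(|q|\le t\|q\|)\le C\sqrt t$ and $P(|q|\ge t\|q\|)\le Ce^{-c\sqrt t}$.
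- **(F3)** (Lovász and Vempala, 2007.) If $X\in\mathbb R^k$ has identity covariance, its density is at most a constant $C_k$.
- **(F4)** (Klartag, 2023.) If $X$ has dimension at most $2n$ and covariance at most $3I$, then $\operatorname{Var}\varphi\le C\log n\,\mathbb E|\nabla\varphi|^2$. Also, for $1$-Lipschitz $\varphi$,
$$P(a<\varphi<b)\ge \frac{c(b-a)}{\sqrt{\log n}}\min\{P(\varphi\le a),P(\varphi\ge b)\}.$$
- **(F5)** (Tropp, 2012.) Let $Y$ be a sum of independent p.s.d. matrices of norm at most $r$, in dimension at most $n^2$. If $\mathbb EY\succeq aI$, then $Y\succeq0.9aI$ except with probability $n^2e^{-ca/r}$. If $\mathbb EY\preceq aI$, then $Y\preceq1.1aI$ with the same exception.

Since $\operatorname{err}\le2$, our upper bounds are trivial unless $n\ge K^{900}d$. In that case we center and whiten using $n/K$ of the points. By (F2) and (F5), we may then assume that $|\mathbb Ex|\le1$ and $I/2\preceq\Sigma\preceq2I$. Every rule now satisfies

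$$\|M\|_F\le\|f-\mathbb Ef\|\le C\sqrt{\log n}\,\|M\|_F. \tag{1}$$

The upper bound is (F4). For the lower bound, the centered bilinear term is orthogonal to all functions of one endpoint and has norm $2\|\Sigma^{1/2}M\Sigma^{1/2}\|_F$. By (F2), polynomials of degree at most two satisfy

$$\|q\|\le a\log n\quad\Longrightarrow\quad |q|\le La\ \text{ outside a negligible event}. \tag{2}$$

In particular, $|x|^2\le Ld$ outside a negligible event.

By (F2), a rule within $o(1)$ of a balanced unit rule is balanced. By Chebyshev's inequality, a balanced rule has $\|f\|\le C\|f-\mathbb Ef\|$. Call a metric rule *normalized* if $\|M\|_F=1$. A normalized rule with error $o(1)$ is therefore balanced, and $1\le\|f\|\le C\sqrt{\log n}$.

To *normalize* a rule, replace $M$ by its positive part, choose $\tau$ so that the value on one fresh pair is unchanged, and rescale.

**Observation 1.** *If $\operatorname{err}(f)\le1/K$, then w.h.p. normalizing multiplies the error by at most $CL$. If $M^*$ has rank $k$, the same holds when only the top $k$ positive eigenvalues are kept.*

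*Proof.* The new matrix is the nearest point to $M$ in a set containing $\|f\|M^*$. So it moves by at most $\|f\|\operatorname{err}(f)$ in Frobenius norm. The change in the rule vanishes on a fresh pair. By (1) and (2), its mean and standard deviation are at most $L\|f\|\operatorname{err}(f)$. ∎

### 2.3 Pairs near the Threshold

The next proposition, proved in Appendix A, describes a thin band around the threshold. The band has the expected mass, no typical point has too many partners in it, and no other rule vanishes on it.

**Proposition 2.** *Let $f$ be a balanced metric rule with $\|f\|=1$. Let $n^{-3}\le\varepsilon\le1$, and fix $\beta\in(0,1]$.*

*(a) $P(|f|\le t)\le Ct$ for all $t>0$, and $P(f\in I)\ge c|I|$ for intervals $I\subset[-c,c]$.*

*(b) $P_x(|f(x,y)|\le\varepsilon)\le n^\beta\varepsilon$ for all $y$ outside a set of measure $n^{-30}$.*

*(c) If $g$ is a unit rule orthogonal to $f$, then $P(|f|\le\varepsilon,\ |g|\le n^{-\beta})=o(\varepsilon)$.*

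**Corollary 3.** *If $f$ is a unit metric rule and $\delta=\|f-f^*\|\ge n^{-2}$, then $P(ff^*<0,\ |f|\ge\delta/K)\ge c\delta/K$.*

*Proof.* If $P(ff^*<0)\ge p/2$, use (F2). Otherwise $\bar f=(f+f^*)/2$ is balanced. Also $|\bar f|\ge|f^*|/2$ with probability at least $1/2$, so $\|\bar f\|\ge c$ by (F2). The rule $f-f^*$ is orthogonal to $\bar f$. By parts (a) and (c), with probability at least $c\delta/K$ we have $|\bar f|\le\delta/K$ and $|f-f^*|\ge4\delta/K$. These two inequalities imply the stated event. ∎

We also need to know that arbitrary bounded functions of the endpoints cannot open a gap between Close and Far. The proof is in Appendix B.

**Lemma 4.** *Let $\kappa=K^{-8}$ and $n^{-2}\le\varepsilon\le\kappa$. Let $\chi(x,y)=a(x)+b(y)+x^\top Ay$, where $a,b$ are measurable, $|a|,|b|\le1$, and $\|A\|_F\le1$. Then*

$$P\big(|f^*|\le\varepsilon,\ \chi\operatorname{sign}f^*\le\kappa\big)\ge\kappa\varepsilon/L^2 .$$

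## 3. What Do Dependent Pairs Determine?

A *batch* of size $N$ consists of unused points $x_1,\dots,x_N,y_1,\dots,y_N$ and the labels of the $N^2$ pairs $(x_i,y_j)$. Sums without indices run over these pairs. We use a bounded number of batches, of sizes

$$N_1=n/K^5\qquad\text{and}\qquad N_2=n/K .$$

For a rule fixed before the batch is drawn, (2) holds on all its pairs at once. For $f$ as in Proposition 2, Markov's inequality gives, w.h.p.,

$$\#\{(i,j):|f(x_i,y_j)|\le t\}\le LN^2t. \tag{3}$$

The *degrees* of a function $w(x,y)$ are $\mathbb E_yw(x,y)$ and $\mathbb E_xw(x,y)$. The degrees of a set are those of its indicator.

**Lemma 5.** *Let $G$ be a set of pairs with measure $q$ and all degrees at most $Dq$. A batch has at least $N^2q/8$ pairs in $G$, except with probability $2\exp(-c\min\{N/D,N^2q\})$.*

*Proof.* Put $T=\lceil2NDq\rceil$, $Z_i(y)=\#\{k\le i:(x_k,y)\in G\}$, and $Y_i=\mathbb E_y\min(Z_i,T)$. The increments of $Y_i$ lie in $[0,Dq]$. While $Y_{i-1}\le Nq$, the next increment has conditional mean at least

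$$q-Dq\,\mu(Z_{i-1}\ge T)\ge q/2 .$$

Chernoff's bound for adapted sequences gives $Y_N\ge Nq/4$ except with probability $e^{-cN/D}$. Given the $x_i$, the variables $\min(Z_N(y_j),T)$ are independent. So their sum is at least $N^2q/8$ except with probability $e^{-cN^2q/T}$. ∎

**Corollary 6.** *In the setting of Corollary 3, a batch has at least $cN^2\delta/K$ pairs with $ff^*<0$ and $|f|\ge\delta/K$, except with probability $2\exp(-c\min\{N/K^2,N^2\delta/K\})$. The pairs can be required to avoid any prescribed negligible set.*

*Proof.* Take the event in Corollary 3. Remove the prescribed set and the negligible set $\{|f-f^*|>L\delta\}$. The remainder lies in $\{|f^*|\le L\delta\}$. After removing the exceptional points of Proposition 2(b), its degrees are at most $K\delta$. Apply Lemma 5. ∎

Call $w(x,y)\in[0,1]$ a *regular weight of mass $m$* if $\mathbb Ew=m\ge n^{-3}$, all degrees are at most $K^{10}m$, and $w$ vanishes unless $|x|^2,|y|^2\le Ld$. For weights $w_{ij}$ on a batch, define the quadratic form

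$$H_w(A)=\frac1{N^2m}\sum w_{ij}(x_i^\top Ay_j)^2 .$$

**Lemma 7.** *Let $w$ be regular, $w_{ij}=w(x_i,y_j)$, $N\ge K^{27}d$, and $N^2m\ge K^{17}d^2$. Then w.h.p. $H_w(A)\le L^3\|A\|_F^2$ for all $A\in\mathbb R^{d\times d}$, and $H_w(A)\ge\|A\|_F^2/100$ on a subspace of codimension at most $Kd$.*

*Proof.* Let $\mu'$ be a probability measure with $d\mu'/d\mu\le n^{10}$. Applying (F4) and (2) to centered quadratic forms gives $\|\mathbb E_{\mu'}yy^\top-\mathbb E_\mu yy^\top\|_F\le2L$. Hence

$$\mathbb E_{\mu'}yy^\top\succeq(I-\Pi)/4$$

for a projection $\Pi$ of rank at most $64L^2$.

Weight the pairs by $w/m$. Points $x$ of degree below $n^{-10}$ carry mass $o(1)$. Apply the last display to the conditional law of $y$ for each remaining $x$, and then to the law $\mu'$ of these $x$. We obtain

$$\mathbb EH_w(A)\ge\tfrac1{20}\|A\|_F^2-\|\Pi A\|_F^2-\mathbb E_{\mu'}|\Pi_xA^\top x|^2 .$$

The subtracted form has trace at most $CL^3d$. Thus $\mathbb EH_w\succeq I/40$ on a subspace of codimension at most $Kd$. By (2), $\mathbb EH_w\preceq2L^2I$ everywhere.

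We apply (F5) twice. First, $\mathbb E[H_w\mid x_1,\dots,x_N]$ is a sum over $i$ of independent forms of norm at most $2L^3K^{10}d/N\le1/K$.

Second, given the $x_i$, the form $H_w$ is a sum over $j$ of independent forms. The $j$th has norm at most $Ld\|W(y_j)\|_2/(N^2m)$, where $W(y)=\sum_iw(x_i,y)x_ix_i^\top$. For fixed $y$, (2) and (F5) give $\|W(y)\|_2\le3L^2(K^{10}Nm+d)$ outside a negligible event. Outside that event the $j$th form has norm at most $1/K$. All forms are polynomially bounded, so discarding the exceptional $y$ changes expectations negligibly. The two applications of (F5) now give both claims. ∎

**Lemma 8.** *Suppose $w_{ij}\ge0$ and $H_w\succeq I/200$ on a subspace of symmetric matrices of codimension at most $200N$. Let $\mathcal O$ be a space of $N\times N$ arrays with $\dim\mathcal O\le N$. One can compute a subspace $S\subset\mathcal Q$ of dimension at most $CN$ such that every rule $g$ satisfies*

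$$\operatorname{dist}(g,S)^2\le\frac{L}{N^2m}\min_{\psi\in\mathcal O}\sum w\,(g-\psi)^2 .$$

*Proof.* Let $J(M)$ be the minimum of $(N^2m)^{-1}\sum w(f-\psi)^2$ over $\psi\in\mathcal O$ and rules $f$ with matrix $M$. This is a p.s.d. quadratic form.

Require that $x_i^\top Mx_i=y_j^\top My_j=0$ for all $i,j$, and that the array $x_i^\top My_j$ be $w$-orthogonal to $\mathcal O$ and to the constants. Under these at most $3N+1$ linear conditions, $J=4H_w$. So $J$ has at most $204N$ eigenvalues below $1/50$.

Let $V$ be spanned by the lowest $204N$ eigenvectors of $J$, or by all of them if there are fewer. Then $\operatorname{dist}_F(M,V)^2\le50J(M)$. Let $S$ consist of all rules with matrix in $V$, and use (1). ∎

## 4. Algorithms and Approximation

### 4.1 Learning up to the Fraction of Wrong Labels

Write $\sigma=\operatorname{sign}f^*$. Labels are *$\nu$-accurate* if distinct labeled batches are independent and, w.h.p., a batch has at most $\nu N^2$ labels different from $\sigma$. Put $\bar\nu=\nu+d^2/n^2$.

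**Lemma 9.** *Let the labels be $\nu$-accurate and $K^{70}\bar\nu\le\rho\le1$. Suppose we are given $\rho$ and a rule $f_0$ with $\|f_0-\lambda f^*\|\le\rho$ for some unknown $\lambda\in[1,L]$. From two batches and one extra pair, we can compute w.h.p. a normalized rule with error at most $\rho/(KL)$.*

*Proof.* In both batches, relabel every pair with $|f_0|>2L\rho$ by $\operatorname{sign}f_0$. By (2), these new labels are correct, and all other pairs have $|\lambda f^*|\le3L\rho$. Put $\delta=K^{-7/2}\rho$.

**Step A: find a subspace $S$ with $\dim S\le C\min(N_1,d^2)$ and $\operatorname{dist}(f^*,S)\le\delta$.**

If $d^2\le N_1$, take $S=\mathcal Q$. Otherwise let

$$N=N_1,\qquad\kappa=K^{-8},\qquad\varepsilon=\kappa\rho,\qquad m=\kappa\varepsilon/(2L^2).$$

Then $N\ge K^{30}d$, $N^2m\ge K^{43}d^2$, $Nm\ge K^{43}$, and $\nu\le K^{-53}m$. Define

$$\Gamma(w)=\sum_i\Big|\sum_jw_{ij}\ell_{ij}\Big|+\sum_j\Big|\sum_iw_{ij}\ell_{ij}\Big|+\Big\|\sum w_{ij}\ell_{ij}x_iy_j^\top\Big\|_F .$$

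Find weights $w_{ij}\in[0,1]$ supported on $\{|f_0|\le2L\rho\}$, and a p.s.d. form $T$ on symmetric matrices, such that

$$\sum w\ell f_0+L\rho\,\Gamma(w)\le L^3\kappa\rho N^2m,\qquad H_w+T\succeq I/100,\qquad\operatorname{tr}T\le N. \tag{4}$$

This is a convex program. Write $g=\lambda f^*-f_0=a(x)+a(y)-2x^\top\Delta y$. By (1), $\|\Delta\|_F\le\rho$, and hence $\|a\|\le\|a(x)+a(y)\|\le C\rho$. So $|a|\le L\rho$ on the batch, and for all weights

$$\Big|\sum w\ell g\Big|\le L\rho\,\Gamma(w). \tag{5}$$

*Any solution works.* By (4) and (5), allowing for the wrong labels,

$$\sum w|\lambda f^*|\le L^3\kappa\rho N^2m+6L\rho\nu N^2\le2L^3\kappa\rho N^2m .$$

Therefore $\sum w(\lambda f^*)^2\le6L^4\kappa\rho^2N^2m$. The form $T$ has at most $200N$ eigenvalues above $1/200$. Lemma 8 with $\mathcal O=\{0\}$ gives the required $S$.

*A solution exists.* Consider the weights of mass $m$ supported on $\{|f^*|\le\varepsilon\}$, with the exceptional points of Proposition 2(b) (for $n^\beta=K$) and the points with $|x|^2>Ld$ removed. These weights are regular, and they form a weakly compact convex subset of $L_2$.

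By Lemma 4, for each $\chi$ one of them satisfies $\mathbb E[w\sigma\chi]\le\kappa m$. The minimax theorem gives a single $w$ that works for all $\chi$. That is,

$$\mathbb E_x|\mathbb E_yw\sigma|+\mathbb E_y|\mathbb E_xw\sigma|+\|\mathbb E[w\sigma xy^\top]\|_F\le\kappa m .$$

Evaluate this $w$ on the batch, first with the labels $\sigma$. Each row or column sum differs from its conditional mean by at most $\sqrt{Nm}$ in expectation. In the matrix sum, only pairs sharing an endpoint are correlated. By (2), $|\mathbb E_y[w\sigma y]|$ is at most $L$ times the degree of $x$, plus a negligible term. So the matrix sum has total variance at most

$$N^2mL^2d^2+CN^3L^3K^{10}dm^2\le(\kappa N^2m)^2 .$$

By Markov's inequality, w.h.p. $\Gamma(w)\le L\kappa N^2m$ and $\sum w\le LN^2m$.

Now change $\nu N^2$ labels. By Cauchy–Schwarz and the upper bound of Lemma 7, $\Gamma(w)$ grows by at most $4\nu N^2+2N^2\sqrt{L^3\nu m}\le\kappa N^2m$. By (5), the left side of the first constraint in (4) is at most

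$$\lambda\varepsilon\sum w+2L\rho\,\Gamma(w)\le5L^2\kappa\rho N^2m .$$

The support condition holds because $\lambda\varepsilon\le L\rho$. Finally, let $T$ project onto the eigenvectors of $H_w$ with eigenvalue below $1/100$. Lemma 7 gives $\operatorname{tr}T\le Kd\le N$.

**Step B: fit inside $S$.**

On a new batch of size $N=N_2$, find $f\in S$ with

$$\|M\|_F\le2,\qquad|\tau|\le n,\qquad\operatorname{dist}_F(M,\text{p.s.d. cone})\le\delta, \tag{6}$$

$$\sum\min(\ell f,1)\ge N^2/L,\qquad\sum(-\ell f-L\delta)_+\le N^2\delta^2. \tag{7}$$

This program is also convex. The projection of $f^*$ onto $S$ satisfies (6), and it is within $L\delta$ of $f^*$ on the batch. It satisfies the first part of (7) w.h.p. because $\mathbb E\min(|f^*|,1)\ge c$. It satisfies the second because only wrong labels contribute, each at most $3L\rho$.

Take an $n^{-10}$-net, in the coefficients, of the rules in $S$ satisfying (6). It has $n^{C\dim S}$ elements, and passing to a net point changes values on the batch by at most $n^{-7}$. Since

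$$\dim S\cdot\log n=o\big(\min\{N/K^2,\ N^2K\delta\}\big),$$

the two estimates below hold for all net points $f$ simultaneously.

First, the bounded differences inequality gives $N^{-2}\sum\min(|f|,1)\le\|f\|+1/(4L)$. So a net point next to a solution has $\|f\|\ge1/(2L)$.

Second, for such $f$, let $f_+$ have the same mean as $f$ and the positive part of its matrix. Then $\|f-f_+\|\le\delta\log n$. Suppose $\operatorname{err}(f_+)\ge K^2\delta$. Corollary 6 supplies $cN^2K\delta$ pairs with $-\sigma f_+\ge K\delta/(3L)$ and $|f-f_+|\le L\delta$. At most $\nu N^2$ of them are mislabeled. The second sum in (7) is then at least $cN^2K^2\delta^2/L$ at the neighboring solution, a contradiction.

Thus every solution has error at most $2K^2\delta$. Normalize it and apply Observation 1. ∎

The **coarse learner** starts from $f_0=0$ and applies Lemma 9 with $\rho=1,K^{-1},K^{-2},\dots$, using each output as the next input. It stops when $\rho<K^{70}d^2/n^2$ or a step cannot be carried out. Its candidates are all the outputs, together with one arbitrary normalized rule. On a new batch of size $N_2$, it selects the candidate with the smallest fraction $v$ of disagreements with the labels. It does not use $\nu$.

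**Proposition 10.** *With $\nu$-accurate labels, w.h.p. the coarse learner has error at most $K^{73}\bar\nu$, and $v\le K^{71}\bar\nu$.*

*Proof.* We may assume $K^{70}\bar\nu\le1$. A successful stage produces a valid input for the next one, with $\lambda=\|f\|$. Hence some candidate has error at most $K^{70}\bar\nu$. By (2) and (3), its disagreement fraction is at most $\nu+L^2K^{70}\bar\nu\le K^{71}\bar\nu$. By Corollary 6, a candidate with error above $K^{73}\bar\nu$ has disagreement fraction at least $cK^{72}\bar\nu$. The number of candidates is bounded. ∎

**Theorem 11.** *Make the Data and Model Assumptions. Suppose that, given the points, the labels $\sigma(x_i,x_j)$ are flipped independently with probabilities $\pi(x_i,x_j)$, where $\pi$ is any symmetric function with mean at most $\nu$. Then w.h.p. the coarse learner has error at most $n^\gamma(\nu+d^2/n^2)$.*

*Proof.* By Markov's inequality, the labels are $L\nu$-accurate. ∎

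### 4.2 Cleaning the Labels without Knowing the Noise

Return to the Label Assumption. The mean label of a pair is $\bar\ell=\Psi(f^*/s)$, where $\Psi(t)=2\int_0^t\phi$ is odd, nondecreasing, and $2\Lambda$-Lipschitz. The following lemma is a fixed-design version of the Isotron analysis of Kalai and Sastry (2009).

**Lemma 12.** *Let $E$ be a set of pairs chosen without looking at their labels. Suppose $|f^*|\le Rs$ on $E$, where $1\le R\le\sqrt n$. In polynomial time we can find $\hat\ell\in\mathbb R^E$ such that w.h.p. $\sum_E(\hat\ell-\bar\ell)^2\le LRd\sqrt{|E|}$.*

*Proof.* We use the Euclidean norm $|\cdot|$ on $\mathbb R^E$. Let $\Pi$ project onto the restrictions of rules to $E$. Start from $\theta_0=0$. Let $\hat\ell_t$ be the least squares fit to $\ell$ by a nondecreasing function of $\theta_t$, and set

$$\theta_{t+1}=\theta_t+\Pi(\ell-\hat\ell_t)/\log n .$$

After $n^3$ steps, return the $\hat\ell_t$ nearest to $\ell$.

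Put $\xi=\ell-\bar\ell$, $\theta^*=f^*/s$, and $Z=CRd\sqrt{|E|\log n}$. Rules cut out at most $n^{Cd^2}$ subsets of $E$. Apply Hoeffding's inequality to each subset and integrate over level sets. This shows that w.h.p. $|\langle\xi,u\rangle|\le Z$ for every $u$ that is a nondecreasing function of a rule and is bounded by $R+1$. Also $\mathbb E|\Pi\xi|^2\le\min(d^2+1,|E|)$, so w.h.p. $|\Pi\xi|^2\le Z$.

Redefine $\Psi$ to have slope $1$ outside $[-R,R]$, and take a nondecreasing right inverse $\Psi^{-1}$. An isotonic fit equals the average label on each of its level sets, so $\langle\ell-\hat\ell_t,\Psi^{-1}(\hat\ell_t)\rangle=0$. It is also the projection onto a cone containing $\theta_t$, so $\langle\ell-\hat\ell_t,\theta_t\rangle\le0$. With $e_t=|\hat\ell_t-\bar\ell|^2$, we get

$$\langle\ell-\hat\ell_t,\theta^*-\theta_t\rangle\ge\langle\ell-\hat\ell_t,\theta^*-\Psi^{-1}(\hat\ell_t)\rangle\ge\frac{e_t}{2\Lambda}-2Z .$$

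Moreover, $|\Pi(\ell-\hat\ell_t)|^2\le2e_t+2Z$. So step $t$ lowers $|\theta_t-\theta^*|^2$ by at least $(ce_t-CZ)/\log n$. The initial value is at most $R^2|E|$, and hence some $e_t\le CZ$. Finally, $|\ell-\hat\ell_t|^2=|\xi|^2+e_t+O(Z)$, so the returned fit also has $e_t\le CZ$. ∎

### 4.3 Going below the Noise Level

**Lemma 13.** *Suppose we are given $h$, $\rho$, and a normalized rule $f_0$ with*

$$K^{-82}s\le h\le K^{-8}s,\qquad 0<K^{102}\sqrt h\,d/n\le\rho\le h/K^4,\qquad\operatorname{err}(f_0)\le\rho/L .$$

*From two batches and one extra pair, we can compute w.h.p. a normalized rule with error at most $\rho/(KL)$.*

*Proof.* Let $\mathcal Q_0$ be the space of rules whose matrix is Frobenius-orthogonal to the matrix $M_0$ of $f_0$. Put $\lambda=1/\langle M^*,M_0\rangle$ and $g=\lambda f^*-f_0\in\mathcal Q_0$. By (1), $1\le\lambda\le C\sqrt{\log n}$ and $\|g\|\le\rho$. Our goal is to estimate $g$.

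Put $\delta=\rho/K^7$. Cut $[-h,h]$ into $2J$ equal bins, where $J=\lceil h/\delta\rceil$. Let $\mathcal O$ be the $J$-dimensional space of odd functions of $f_0$ that are constant on each bin. Let $\alpha=2\phi(0)/(\lambda s)$, an unknown number. The hypotheses imply

$$n^2h\ge K^{204}d^2,\qquad d\le\alpha\delta N_1\sqrt h,\qquad J\le\min\{N_1,\ N_2^2h/K^{10}\}. \tag{8}$$

In each batch we use only $E=\{|f_0|\le h\}$. By (3), $|E|\le LN^2h$. On $E$ we have $|g|\le L\rho\le h$. Also $\Psi'=2\phi(0)(1+O(K^{-8}))$ on $[-2h/s,2h/s]$. Therefore, for some $\psi^*\in\mathcal O$,

$$\bar\ell=\psi^*+\alpha g+O(\alpha\delta)\quad\text{and}\quad\bar\ell=\alpha f_0+O(\alpha Lh/K^4)\qquad\text{on }E. \tag{9}$$

*A regression bound.* Let $V\subset\mathcal Q_0$ be a subspace fixed before the batch. Suppose $g'\in V$ satisfies $\|g'-g\|\le\delta'$, where $\delta'\ge\delta$. Regress $\ell$ on $V+\mathcal O$ over $E$, and let $q\in V$ be the fitted rule. After projecting off $\mathcal O$, the vector $q-\alpha g'$ is the projection of noise plus bias onto a space of dimension at most $d^2+1$. The noise contributes at most $d^2+1$ in expected squared norm. Each entry of the bias is $O(L\alpha\delta')$. By (8), w.h.p.

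$$\min_{\psi\in\mathcal O}\sum_E(q-\alpha g'-\psi)^2\le L^4\alpha^2\delta'^2N^2h. \tag{10}$$

*First batch.* Take $N=N_1$, $V=\mathcal Q_0$, $g'=g$, and $\delta'=\delta$. The indicator of $\{|f_0|\le h\}$ is a regular weight of mass at least $h/L$, once we remove exceptional points that w.h.p. do not occur in the batch. Lemmas 7 and 8, with (10), give a subspace $S$ with $\operatorname{dist}(q-\alpha g,S)\le L^3\alpha\delta$.

Project $S+\mathbb Rq$ into $\mathcal Q_0$ along $f_0$. This projection has norm at most $C\sqrt{\log n}$. Its image $V$ satisfies

$$\dim V\le C\min(N_1,d^2),\qquad\operatorname{dist}(g,V)\le K\delta .$$

*No rule imitates the nuisance term.* We claim that every unit $u\in\mathcal Q_0$ and every $\psi\in\mathcal O$ satisfy

$$P\big(|f_0|\le h,\ |u-\psi|\ge K^{-2}\big)\ge h/L. \tag{11}$$

By Proposition 2(a), each bin has probability at least $c\delta/\sqrt{\log n}$. If $\|u-\mathbb Eu\|\le L^{-2}$, then outside a negligible event $u$ is within $o(1)$ of one of the constants $\pm1$. Since $\psi$ is odd, $|u-\psi|\ge1/2$ on one bin of each mirror pair, and (11) follows.

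Otherwise the matrix $U$ of $u$ has $\|U\|_F\ge L^{-3}$. Take a bin with center $t$, on which $\psi$ equals $\psi_t$. Write $u-\psi_t=u'+b(f_0-t)$ with $u'\perp f_0-t$. Since $U\perp M_0$, (1) gives $\|u'\|\ge\max(L^{-3},|b|)$. Apply Proposition 2(a) and (c) to $(f_0-t)/\|f_0-t\|$. On at least half of the bin, $|u'|\ge\|u'\|/K$. There $|u-\psi_t|\ge\|u'\|(1/K-\delta)\ge K^{-2}$. This proves (11).

*Second batch.* Take $N=N_2$. After removing exceptional points, the set in (11) has degrees at most $Kh$. Unit rules are bounded by $n^3$ on the batch, so we may clip $\psi$ to $[-n^3,n^3]$. Apply Lemma 5 to an $n^{-10}$-net of such $\psi$ and unit $u\in V$. The net has $n^{C(\dim V+J)}$ elements, so (8) permits a union bound. We obtain, w.h.p.,

$$\sum_E(u-\psi)^2\ge N^2h\|u\|^2/K^5\qquad\text{for all }u\in V,\ \psi\in\mathcal O .$$

Regress $\ell$ on $V+\mathcal O$ and use (10) with $\delta'=K\delta$. The new fitted rule $q$ satisfies

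$$\|q/\alpha-g\|\le K^4\delta=\rho/K^3 .$$

*The slope.* Put $\hat\alpha=\sum_E\ell f_0\big/\sum_Ef_0^2$. Lemma 5, applied to $\{h/2\le f_0\le h\}$ with exceptional points removed, gives $\sum_Ef_0^2\ge N^2h^3/L^2$. By (9), the bias of $\hat\alpha$ is $O(\alpha L^3/K^4)$. By (8), its standard deviation is at most $L\alpha\delta/h$. Thus w.h.p. $|\hat\alpha/\alpha-1|\le K^{-3}$.

It follows that $\|f_0+q/\hat\alpha-\lambda f^*\|\le C\rho/K^3$. Normalize $f_0+q/\hat\alpha$ and apply Observation 1. ∎

### 4.4 How Well Is the Metric Recovered?

**Theorem 14.** *For every $\gamma\in(0,1]$ there is a polynomial-time algorithm whose only inputs are the points and their labels, and which has the following guarantee. Under the Data, Model, and Label Assumptions, with probability $1-o(1)$ it returns a metric rule $\hat f$ with*

$$\operatorname{err}(\hat f)\le n^\gamma\left(\frac{\sqrt s\,d}{n}+\frac{d^2}{n^2}\right).$$

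*The $o(1)$ term depends only on $n,\gamma,p,\Lambda$.*

*Proof.* Put $\bar s=s+d^2/n^2$.

**Phase 1: reach the noise level and measure it.** By Proposition 2(a), a label is wrong with probability at most

$$\mathbb E\min(1,\Lambda s/|f^*|)\le C\bar s\log n .$$

So the labels are $L\bar s$-accurate. The coarse learner returns $f_1$ and $v$ with

$$\operatorname{err}(f_1)\le K^{74}\bar s,\qquad v\le K^{72}\bar s .$$

If $s\ge K^4d^2/n^2$, then also $v\ge cs$ w.h.p. Indeed, Proposition 2 and Lemma 5 give $cN_2^2s$ validation pairs with $|f^*|\le s/(4\Lambda)$. Each of their labels disagrees with any fixed candidate independently, with probability at least $1/4$.

If $v\le K^{1600}d^2/n^2$, return $f_1$. In this case $\bar s\le CK^{1600}d^2/n^2$, so the error is at most $K^{1675}d^2/n^2$, as required. Otherwise

$$s\ge K^{1527}d^2/n^2,\qquad cs\le v\le2K^{72}s. \tag{12}$$

**Phase 2: clean the labels.** We process each new batch separately. If $v\ge K^{-80}$, let $E$ contain all its pairs. Otherwise let $E=\{|f_1|\le K^{76}v\}$ and label the other pairs by $\operatorname{sign}f_1$. In the latter case $\big|f_1-\|f_1\|f^*\big|\le K^{75}s$ on the batch, so these labels are correct.

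In both cases, (12) gives $|f^*|\le Rs$ on $E$, with $R=K^{154}$. By (3), $|E|\le LN^2Rs$. Label the pairs in $E$ by $\operatorname{sign}\hat\ell$, using Lemma 12.

At most $LK^{-162}N^2s$ pairs have $|f^*|\le K^{-162}s$. Any other wrong label contributes at least $cK^{-324}$ to $\sum_E(\hat\ell-\bar\ell)^2$. By Lemma 12 and (12), the number of these is at most

$$K^{556}dN\sqrt s\le K^{-162}N^2s .$$

Conditionally on Phase 1, the cleaned labels are therefore $K^{-161}s$-accurate. Running the coarse learner on them gives a normalized rule $f_2$ with error at most $2K^{-88}s$.

**Phase 3: refine.** Put $h=v/K^{81}$. By (12), $K^{-82}s\le h\le K^{-8}s$. Start from $f_2$ and $\rho=h/K^4$, so that $\operatorname{err}(f_2)\le\rho/L$. While $\rho\ge K^{102}\sqrt h\,d/n$, apply Lemma 13 to new batches with their original labels, and divide $\rho$ by $K$. The final error is at most $K^{102}\sqrt s\,d/n$.

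The three phases use $O(1/\gamma)$ batches. So they need fewer than $n$ points, and their failure probabilities sum to $o(1)$. ∎

Two consequences follow. First, write $e$ for the error bound in the theorem. By (2), $\hat f$ and $f^*$ disagree only where $|f^*|\le Le$, apart from a negligible set. The excess classification risk is thus at most $CLe\min(1,Le/s)$. This is at most $n^{3\gamma}d^2/n^2$ at every noise level. Second, if $M^*$ has rank $k$, Observation 1 converts an accurate $\hat f$ into a model of rank at most $k$, at a logarithmic cost.

### 4.5 Can Any Method Do Better?

**Theorem 15.** *There is a constant $d_0$ such that the following holds for $d_0\le d\le n$ and large $n$. Fix any log-concave $\mu$, any $s\in[0,1]$, and Logistic noise, all known to the estimator. Suppose it sees labels of at most $n^2$ pairs, each distributed as $\mu\otimes\mu$, whether or not the pairs are independent. Then for some $f^*$ satisfying the Model Assumption with $p=1/4$, with probability at least $1/2$,*

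$$\operatorname{err}(\hat f)\ge\frac1{\log^{20}n}\left(\frac{\sqrt s\,d}{n}+\frac{d^2}{n^2}\right).$$

*Proof.* We may assume $\Sigma=I$. Put $\delta=L^{-4}(\sqrt s\,d/n+d^2/n^2)$.

Consider symmetric matrices with zero diagonal and other entries $\pm1/d$. At least half have spectral norm at most $C/\sqrt d$. A Frobenius ball of radius $c$ contains at most an $e^{-cd^2}$ fraction of them. So we can choose $e^{cd^2}$ matrices $U_i$ with that spectral bound and pairwise Frobenius distance at least $c$.

Let $\tau$ be the median of $|x-y|^2/\sqrt d$. Let $f_0$ and $f_i$ be the rules with threshold $\tau$ and matrices $I/\sqrt d$ and $I/\sqrt d+\delta U_i$, scaled to unit norm. They are metric rules. By (1), $\|f_i-f_0\|\le\delta\log n$, so they satisfy the Model Assumption. Their matrices make angles at least $c\delta$ with one another, so $\|f_i-f_j\|\ge c\delta/\sqrt{\log n}$.

Choose $i$ uniformly and condition on the points. If $s\ge L\delta$, the divergence between one label under $f_i$ and under $f_0$ is at most $C(L\delta/s)^2e^{-|f_0|/s}$, apart from a negligible contribution. By Proposition 2(a), its mean is at most $CL^2\delta^2/s$. If $s<L\delta$, the label differs from $\operatorname{sign}f_0$ with probability at most $CL\delta$, so its conditional entropy is at most $L^2\delta$.

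In both cases one label carries at most $CL^3\delta^2/(s+\delta)\le Cd^2/(Ln^2)$ information about $i$. The labels are independent given $i$ and the points, so together they carry at most $Cd^2/L$. Fano's inequality completes the proof. ∎

## 5. Related Work

### 5.1 Metric Learning and Dependent Pairs

The label model and the questions answered here come from Alishahi, Little, and Phillips (2023). Verma and Branson (2015) study independent pairs. Mason, Jain, and Nowak (2017) recover low-dimensional metrics on a fixed point set from sampled triplets with a known link. Bounds that use all pairs, such as that of Cao, Guo, and Ying (2016), have rate $n^{-1/2}$.

The closest general result is that of Papa, Bellet, and Clémençon (2016), which builds on Clémençon, Lugosi, and Vayatis (2008). For conditionally independent pair labels, they bound the excess risk of the empirical risk minimizer by $O(\log n/n)$ times the VC dimension, which is of order $d^2$ here. Their bound holds for all distributions but does not come with an efficient algorithm. For log-concave data, Theorem 14 gives $d^2/n^{2-3\gamma}$ in polynomial time, and it remains informative when $d\ll n\ll d^2$.

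### 5.2 Halfspaces and Unknown Links

For independent Gaussian covariates and a known link, the dependence on the noise level was determined by Hsu and Mazumdar (2024) and by Kuchelmeister and van de Geer (2024). Chardon, Lerasle, and Mourtada (2024) extend it to log-concave covariates through a two-dimensional margin condition. Our features $(x-y)(x-y)^\top$ are neither independent nor log-concave. Proposition 2 plays the part of their margin condition, and Corollary 3 is a quadratic counterpart of the angle bound of Balcan and Long (2013). Chen and Yuan (2024) obtain optimal noiseless rates for rank-one rules with independent Gaussian measurements. Parametric rates with an unknown link are classical for independent data in fixed dimension (Klein and Spady, 1993).

### 5.3 Sources of the Techniques

Localization to shrinking bands follows Awasthi, Balcan, and Long (2017). Lemma 12 adapts Kalai and Sastry (2009), and Lemma 13 removes its nuisance term as in Robinson (1988). Reweighting by a semidefinite program appears in Cheng and Ge (2018). Lemma 5 is a bound of the type proved by Janson (1990). In the appendices, Lemma 16 is an elementary case of the small-ball estimates of Paouris (2012), the split into low and high rank resembles Kane (2012), and conditioning on a Gaussian perturbation comes from Eldan (2013).

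## 6. Conclusion and Discussion

For log-concave data, $n$ points with unknown label noise are nearly as informative as $n^2$ independent pairs with known noise. An efficient algorithm can extract this information at every noise level.

### 6.1 Limitations

Some condition on the data is necessary. Take $d=1$ and $s=0$. Put half the mass uniformly on $[0,n^{-2}]$ and half uniformly on $[10,11]$, and let the distance threshold be uniform in $[10.25,10.75]$. The labels locate it only between consecutive points of the second cluster. Any method then mislabels a new pair with probability of order at least $1/n$.

We assume that both labels are common and, in Theorem 14, that the noise is symmetric and independent across pairs. Our exponents are large and unoptimized, so the algorithm is not practical as written. We do not show that $n^\gamma$ can be replaced by logarithms, that plain maximum likelihood attains the rate, or that the rate improves when $M^*$ has low rank.

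## Appendix A. Proof of Proposition 2

The proposition is affine invariant, so assume $\mu$ is centered with identity covariance.

For (a), the distribution function $F$ of $f$ is log-concave by (F1). By balance and (F2), $F$ is bounded away from $0$ and $1$ on some interval $[-2c,2c]$. By Chebyshev's inequality, $F(t)\ge1-t^{-2}$ for $t>0$. Concavity of $\log F$ then bounds $F'$ above and below by positive constants on $[-c,c]$. This proves (a).

Let $t_r(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $r$.

**Lemma 16.** *If $t_r(A)>0$, then $P(|Ax-v|\le\theta\,t_r(A))\le C_r\theta^r$ for all vectors $v$ and all $\theta>0$.*

*Proof.* Let $G$ be an $r\times d$ standard Gaussian matrix. The squared distance from each row of $GA$ to the span of the earlier rows has conditional mean at least $t_r(A)^2$. By (F2), with probability at least $3/4$ all these distances exceed $c_rt_r(A)$. For such $G$, (F3) bounds the density of $GAx$ by $C_rt_r(A)^{-r}$. For each $x$ in the event, $|G(Ax-v)|\le2\sqrt r\,\theta\,t_r(A)$ with probability at least $3/4$. Fubini's theorem gives the claim. ∎

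**Lemma 17.** *Fix $\beta\in(0,1]$ and $b\ge1$. There is an integer $r$ such that the following holds for large $n$. Partition $\mathbb R^d$ into at most $n^b$ cells. Take one rule $q_1$, or two rules $q_1,q_2$, with matrices $\|A_l\|_F\le n^b$. Suppose*

$$t_r(A_1)\ge\alpha_1,\qquad t_r(A_2-\lambda A_1)\ge\alpha_2\quad\text{for all }\lambda\in\mathbb R,$$

*where $\alpha_l\ge n^{-b}$, and put $\alpha=\prod_l\alpha_l$. Let $Q(x,y)$ be the probability that all $|q_l(x',y)|\le1$, when $x'$ is drawn from $\mu$ conditioned on the cell of $x$. Then $P(Q>n^\beta/\alpha)\le n^{-70}$.*

*Proof.* Draw $x_0\sim\mu$, and draw $x_1,\dots,x_k$ independently from its cell. Then $\mathbb EQ^{k+1}$ is the probability that $|q_l(x_i,y)|\le1$ for all $i,l$. Subtracting $q_l(x_0,y)$ cancels the part that is quadratic in $y$. So this event confines each $\langle A_l(x_i-x_0),y\rangle$ to an interval of length $2$ determined by the $x_i$.

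Order the vectors $A_l(x_i-x_0)$ by $i$ and then by $l$. Call the tuple good if each vector is at distance at least $n^{-\beta/4}\alpha_l$ from the span of its predecessors. For a good tuple, (F3) bounds the probability over $y$ by $C_k(n^{\beta/2}/\alpha)^k$.

Consider the first failure in a bad tuple. Let $\Pi$ project off the vectors with smaller $i$. Then

$$|\Pi A(x_i-x_0)|\le n^{-\beta/4}\alpha_l$$

for $A=A_1$ or for some $A=A_2-\lambda A_1$. Outside a negligible event, all $|x_i|\le n$. In the second case the preceding vector did not fail, so $|\lambda|\le n^{2b+3}$. Rounding $\lambda$ to a multiple of $n^{-2b-3}$ at most doubles the bound.

We have $t_{r-2k}(\Pi A)\ge t_r(A)\ge\alpha_l$. Conditioning on a cell $Z$ multiplies probabilities by at most $1/\mu(Z)$, and this factor averages to at most $n^b$. By Lemma 16, the tuple is bad with probability at most

$$C_{r,k}\,n^{5b+6-\beta(r-2k)/4}$$

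plus a negligible term. For $r$ large, this is below $n^{-2bk}\le\alpha^{-k}$.

Thus $\mathbb EQ^{k+1}\le C_k(n^{\beta/2}/\alpha)^k$. Markov's inequality gives $P(Q>n^\beta/\alpha)\le C_kn^{2b-\beta k/2}$. Choose $k$ large, and then $r$. ∎

**Choosing a rank.** Put $\beta_0=\beta/20$. For a subspace $U$ of dimension at most $k$, cover its ball of radius $L$ by cubes of side $n^{-20}$. Partition $\mathbb R^d$ according to the cube containing the projection $P_Ux$, with one more cell for the rest. Let $r(k)\ge k$ be nondecreasing and large enough for Lemma 17 with $\beta_0$ and $b=22k$.

Set $k_1=1$ and $k_{i+1}=2r(k_i+r(k_i))$. The numbers $\max(t_{k_i}(M),\varepsilon)$ are nonincreasing and lie in $[n^{-3},1]$. So for some $i\le1+3/\beta_0$, the values

$$\zeta=\max(t_{k_i}(M),\varepsilon),\qquad\zeta'=\max(t_{k_{i+1}}(M),\varepsilon)$$

satisfy $\zeta\le n^{\beta_0}\zeta'$. Put $k=k_i$ and $r=r(k)$. Both are bounded by constants.

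Let $M_0$ be the rank-$k$ truncation of $M$. Let $f_0$ be the rule with matrix $M_0$ and the same mean as $f$, and call its threshold $\tau_0$. By (1) and (2), $|f|\le\varepsilon$ implies $|f_0|\le2L\zeta$ outside a negligible event.

Let $U$ be any subspace of dimension at most $k+r$ containing the range of $M_0$, and put $u=P_U(x-y)$. We discard the negligible event that $|P_Ux|$ or $|P_Uy|$ exceeds $L$. Given $y$, the vector $u$ has bounded density by (F3). We claim that

$$P_x(|f_0|\le3L\zeta)\le L^C\zeta. \tag{13}$$

This is trivial if $\zeta\ge L^{-2}$. Otherwise $f_0$ is balanced and $\|f_0\|\ge1/2$. The nonnegative polynomial $v=u^\top M_0u$ is then below $\tau_0$ with probability at least $c$. By (F2), $\|v\|\le C\tau_0$, and hence $\tau_0\ge c$. The event confines $v/\tau_0$ to $1\pm CL\zeta$. It therefore meets each ray of $U$ in length at most $CL^2\zeta$. Polar coordinates give (13).

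**Part (b).** Moving $x$ within a bounded cell changes $f_0$ by at most $n^{-16}$. So, for fixed $y$, the cells meeting $\{|f_0|\le2L\zeta\}$ have total mass at most $L^C\zeta$.

Within these cells, apply Lemma 17 to $f/\varepsilon$ with $\alpha=\zeta'/\varepsilon$. If $\zeta'=\varepsilon$, its conclusion is trivial. By Markov's inequality, for all $y$ outside a set of measure $n^{-30}$,

$$P_x(|f|\le\varepsilon)\le L^C\zeta\cdot n^{\beta_0}\varepsilon/\zeta'+2n^{-35}\le n^\beta\varepsilon .$$

**Part (c).** Write $\theta=n^{-\beta}$, and let $\Delta$ be the matrix of $g$. We show that the probability is at most $L^Cn^{2\beta_0}\theta^{1/8}\varepsilon+n^{-30}$, which is $o(\varepsilon)$.

*Case 1: $t_r(\Delta)\ge\sqrt\theta\,\zeta'/\varepsilon$.* Let $U$ be the range of $M_0$. Repeat the proof of (b), applying Lemma 17 to $g/\theta$ with $\alpha=\zeta'/(\varepsilon\sqrt\theta)$.

*Case 2: Case 1 fails, and $t_r(\Delta-\lambda M)\ge\sqrt\theta$ for all $\lambda$.* Taking $\lambda=0$ shows that $\zeta'>\varepsilon$, so $t_r(M)\ge\zeta'$. Apply Lemma 17 to the two rules $f/\varepsilon$ and $g/\theta$, with the same $U$ and $\alpha$.

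*Case 3: both fail.* We can choose $\lambda$ with

$$t_r(\Delta-\lambda M)<\sqrt\theta\qquad\text{and}\qquad|\lambda|\varepsilon\le2\sqrt\theta .$$

If $\zeta'=\varepsilon$, take $\lambda=0$. Otherwise the first inequality implies the second, because

$$|\lambda|\zeta'\le t_{2r}(\lambda M)\le t_r(\Delta)+\sqrt\theta\le2\sqrt\theta\,\zeta'/\varepsilon .$$

Let $g_0$ have the same mean as $g-\lambda f$ and the rank-$r$ truncation of its matrix. Let $U$ be spanned by the ranges of the matrices of $f_0$ and $g_0$. Outside a negligible set, our event implies $|f_0|\le2L\zeta$ and $|g_0|\le2L\sqrt\theta$. Moving within a cell changes both by at most $n^{-16}$. Applying Lemma 17 to $f/\varepsilon$ as in (b), it suffices to prove

$$P\big(|f_0|\le3L\zeta,\ |g_0|\le3L\sqrt\theta\big)\le L^C\zeta\,\theta^{1/8}. \tag{14}$$

Since $g\perp f$, we have $\|g_0\|\ge1/2$. So (F2) proves (14) when $\zeta\ge\theta^{1/8}$.

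Otherwise $\tau_0\ge c$, as above. Write $g_0=\varphi(u)+\lambda'f_0$, where $\varphi$ is a homogeneous quadratic form. Then

$$g_0/v=\varphi/v+\lambda'(1-\tau_0/v),$$

and $\varphi/v$ is constant along each ray.

If $|\lambda'|\zeta\ge\theta^{1/4}$, then on each ray the event confines $\tau_0/v$ to an interval near $1$ of length at most $CL\sqrt\theta/|\lambda'|\le CL\zeta\theta^{1/4}$. Polar coordinates give (14).

If $|\lambda'|\zeta<\theta^{1/4}$, then $\|g-(\lambda+\lambda')f-\varphi\|=o(1)$, so $\|\varphi\|\ge1/2$. On the event, $|\varphi(u)|\le6L\theta^{1/4}$ and $|u|\ge c$. Hence $|\varphi(u/|u|)|\le CL\theta^{1/4}$. Apply (F2) on the unit ball of $U$, whose dimension is bounded. Such directions form a fraction at most $C\sqrt L\,\theta^{1/8}$ of the sphere. Each of their rays contributes length at most $CL^2\zeta$, and (14) follows. ∎

## Appendix B. Proof of Lemma 4

Write $f=f^*$, $e=\varepsilon/2$, and $r=e/L$. Let $\omega=y+rG$, where $G$ is a standard Gaussian vector, and let $\mu_\omega$ be the law of $y$ given $\omega$. Define

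$$\tilde f(x,\omega)=f(x,\omega)-r^2\operatorname{tr}M^*,\qquad\pi(x,\omega)=\mu_\omega\{y:f(x,y)\le0\}.$$

We will show that $\pi$ takes a continuum of values, whereas a gap would force it into a short list.

Both $\tilde f(x,\omega)-f(x,y)$ and $x^\top A(y-\omega)$ have norm $O(r)$. Call $(x,\omega)$ *typical* if both are at most $e$ in absolute value with $\mu_\omega$-probability at least $1-n^{-20}$. By (2), the atypical pairs are negligible. For a typical pair, $\tilde f<-e$ forces $\pi\ge1-n^{-20}$, and $\tilde f>e$ forces $\pi\le n^{-20}$.

**Step 1: intermediate values occur.** The density of $\mu_\omega$ is proportional to $\mu(y)e^{-|y-\omega|^2/2r^2}$. By the inequality of Brascamp and Lieb (1976), its covariance is at most $r^2I$. Hence

$$|\nabla_\omega\pi|=r^{-2}\big|\operatorname{Cov}_{\mu_\omega}(\mathbf 1_{f\le0},\,y)\big|\le1/r .$$

The label $\sigma$ is symmetric in $x,y$, so $\operatorname{Var}\mathbb E[\sigma\mid x]\le\frac12\operatorname{Var}\sigma$. Thus, for a constant fraction of $x$, both signs of $f(x,\cdot)$ have probability at least $c$. By Proposition 2(a), $\pi$ is within $n^{-20}$ of $\mathbf 1_{f\le0}$ with probability $1-o(1)$. Applying (F4) in $\omega$ to $r\pi$ gives

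$$P(1/4<\pi<1/2)\ge cr/\sqrt{\log n}. \tag{15}$$

**Step 2: discarding some $\omega$.** By (F1), $F_\omega(t)=P_x(\tilde f\le t)$ is jointly log-concave in $(\omega,t)$. So

$$\vartheta(\omega)=\inf\{t:F_\omega(t)\ge n^{-10}\}$$

is convex. Balance gives $P(\vartheta\le-c)\ge c$. The distribution function of $\vartheta$ is log-concave, and therefore $P(|\vartheta|\le\sqrt e)\le C\sqrt e$.

Apart from probability $O(n^{-20})$, the event in (15) implies $|\tilde f|\le e$ and $|f|\le2e$. Those $\omega$ with $\vartheta>\sqrt e$ thus contribute $O(n^{-10})$ to it. By Proposition 2(b), those with $|\vartheta|\le\sqrt e$ contribute at most $CKe^{3/2}$. Both amounts are $o(r/\sqrt{\log n})$.

Call $\omega$ *good* if $\vartheta<-\sqrt e$ and the atypical $x$ have mass at most $n^{-20}$. With $q_\omega=P_x(1/4<\pi<1/2)$, we have shown

$$\mathbb E[q_\omega\mathbf 1_{\text{good}}]\ge cr/\sqrt{\log n}. \tag{16}$$

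**Step 3: the values are spread out.** Fix a good $\omega$. Concavity gives

$$\log F_\omega(e)-\log F_\omega(-e)\le\frac{20e\log n}{\sqrt e-e}=o(1).$$

By (F1), $\pi$ is log-concave in $x$, and so $W(u)=P_x(\pi\ge\exp(-u))$ is log-concave. The last display and typicality give $W(\log\frac43)\ge W(\log4)/2$. For almost every $u\in[\log\frac43,\log2]$, concavity now yields

$$W'(u)\ge W(u)\,\frac{\log W(\log4)-\log W(\log2)}{\log2}\ge\frac{q_\omega}2 .$$

Hence, given $\omega$, the law of $\pi$ has density at least $q_\omega/2$ on $[1/2,3/4]$.

**Step 4: a gap allows few values.** The set

$$V_\omega=\{\mu_\omega(b\le j\kappa/2):j\in\mathbb Z\}$$

has at most $5/\kappa$ elements. Take a typical $(x,\omega)$ with $\pi\in[1/2,3/4]$. Round $-a(x)-x^\top A\omega$ to the nearest multiple $j\kappa/2$. With $\mu_\omega$-probability at least $1-n^{-20}$,

$$|f|\le\varepsilon\qquad\text{and}\qquad|\chi-(b(y)-j\kappa/2)|<\kappa .$$

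Where these hold and $\sigma\chi>\kappa$, we have $f\le0$ exactly when $b\le j\kappa/2$. Therefore

$$\mu_\omega(|f|\le\varepsilon,\ \sigma\chi\le\kappa)\ge\operatorname{dist}(\pi,V_\omega)-n^{-20}.$$

The integral of $\operatorname{dist}(\cdot,V_\omega)$ over $[1/2,3/4]$ is at least $c\kappa$. Step 3 and (16) give

$$P(|f|\le\varepsilon,\ \sigma\chi\le\kappa)\ge c\kappa r/\sqrt{\log n}\ge\kappa\varepsilon/L^2 .$$

This proves the lemma. ∎
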